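# Rumor Source Detection in Finite Graphs from the Last Vertex to Hear the Rumor

Claude

*Autonomous unpublished manuscript*

Abstract—**Once a rumor has reached all $N$ vertices of a finite network, a snapshot says nothing about its source. How much can be learned one step earlier, when the only observation is the name of the last vertex to hear the rumor? We study this question for the Susceptible-Infectious model with exponential spreading times, a known underlying graph and a uniformly random source. On every tree, the detection probability with $k$ uninfected vertices is at most $(k+1)/N$. On $d$-regular graphs with fixed $d\ge4$, the detection probability from the last vertex is exponentially small in the girth. Our main result is that the last vertex can nevertheless reveal the source. We construct arbitrarily large 3-regular graphs with a mirror symmetry in which the mirror image of the last vertex lies within distance $t$ of the source with probability at least $1-Ce^{-ct}$, for absolute constants $C,c>0$. On these graphs the optimal detection probability stays above a positive constant until the final infection, and then drops to $1/N$.**

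## I. Introduction

A rumor in a finite network eventually runs out of room. As it saturates the network, it erases the difference between vertices that heard it early and vertices that heard it late, on which source detection relies. It is natural to expect the source to be lost well before the spreading ends. Is this unavoidable, or can the one vertex that is still uninfected tell us who started the rumor?

Shah and Zaman [1], [2] showed that on infinite regular trees of degree at least three, the source is detected with probability bounded away from zero. Bounded confidence sets were obtained in [3] and optimized in [4]. These results transfer to random regular graphs while the infection is small enough to look like a tree [2]. Yu, Tan and Fu [5], [6] studied finite graphs, where end vertices shift the maximum likelihood (ML) estimator away from the centroid. They observed that the detection probability is $1/N$ when all $N$ vertices are infected, and showed it falling to this value on a ten-vertex tree. That observation prompts our question.

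The last vertex has been studied for other processes. Lovász and Winkler [7] characterized the graphs on which the last new vertex of a random walk is uniform. Brewster et al. [8] studied the last vertex taken over by a mutant in a structured population, and noted that it carries information about the initial vertex. For rumor spreading, we know of no earlier guarantee of constant detection probability, for a uniform source in large bounded-degree graphs, that holds even when half of the vertices are infected. The guarantee below holds until one vertex is left.

### A. Our Contributions

All results assume a known graph and a uniformly random source.

- For every finite tree, we bound the detection probability with $k$ uninfected vertices by $(k+1)/N$. The bound is attained for every $k$ (Theorem 1).
- For $d$-regular graphs with fixed $d\ge4$, we show that the detection probability from the last vertex decays exponentially in the girth (Theorem 2).
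- We construct 3-regular graphs in which the last vertex locates the source with an error that has exponential tails, uniformly in $N$ (Theorem 3). The graphs are designed for this purpose, and the constants are very poor.

## II. Preliminaries of Source Detection

Let $G$ be a finite connected graph with $N\ge2$ vertices. In the Susceptible-Infectious model, the edges carry independent exponential delays of mean one. The *length* of a path is its number of edges, and its *delay* is the sum of their delays. Let $T(u,v)$ be the least delay of a path from $u$ to $v$. The source $v^\star$ is uniform and independent of the delays, and $u$ is infected at time $T(v^\star,u)$.

TABLE I. TABLE OF NOTATION

| Notation | Remark |
|---|---|
| $v^\star$ | Rumor source |
| $u^\star$ | Last vertex to be infected |
| $G_n$ | Set of the first $n$ infected vertices |
| $\mathrm{dist}(u,v)$ | Number of hops from $u$ to $v$ |
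| $P_n(G)$ | Optimal detection probability given $G_n$ |

The observer knows $G$ and sees $G_n$, but sees no infection times. The ML estimator is optimal, so

$$P_n(G)=\frac1N\sum_{|S|=n}\max_v P(G_n=S\mid v^\star=v).\tag{1}$$

The sets $G_n$ form a Markov chain whose transitions do not depend on the source. An observer can therefore simulate later snapshots from earlier ones, and

$$1=P_1(G)\ge\cdots\ge P_{N-1}(G)\ge P_N(G)=1/N.\tag{2}$$

Observing $G_{N-1}$ is the same as observing $u^\star$.

## III. Trees

On a tree, few snapshots are possible once the delays are fixed. The following fact belongs to the theory of totally balanced matrices [9], [10]. A direct proof is included in the appendix.

**Lemma 1.** *Fix positive delays on a finite tree, a vertex set $M$, and $1\le n\le|M|$. At most $|M|-n+1$ distinct sets of size $n$ have the form $\{y\in M:T(v,y)\le t\}$, where $v$ is a vertex and $t\ge0$.*

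**Theorem 1.** *If $G$ is a tree and $0\le k<N$, then $P_{N-k}(G)\le(k+1)/N$.*

*Proof.* Fix a deterministic optimal estimator and use the same delays for all $N$ sources. By Lemma 1, these sources produce at most $k+1$ distinct snapshots. The estimator is thus correct for at most $k+1$ of them. Now average over the delays. □

**Example 1.** On a line, a source at either end makes the other end last, so $P_{N-1}=2/N$. On a star with $N=k+2$ vertices, each of the $k+1$ snapshots of size two is certain when its leaf is the source. Hence $P_{N-k}=(k+1)/N$.

## IV. Regular Graphs of Large Girth

Finite regular graphs of large girth have no end vertices, and locally they are the trees on which detection succeeds. For $d\ge4$ they also lose the source, because the last vertex cannot be predicted.

**Theorem 2.** *For each $d\ge4$ there are $C_d,c_d>0$ such that every finite connected $d$-regular graph of girth $g$ satisfies*

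$$P_{N-1}(G)\le\max_{u,v}P(u^\star=u\mid v^\star=v)\le C_de^{-c_dg}.$$

The proof shows that any given vertex is outlasted by another whose edges are all slow. Such vertices also govern the weighted diameter of random regular graphs [11].

## V. Cubic Graphs in Which the Last Vertex Reveals the Source

**Theorem 3.** *There are absolute constants $C,c>0$ and arbitrarily large connected 3-regular graphs $G$, each with an involutive automorphism $v\mapsto\bar v$, such that for a uniformly random source*

$$P\big(\mathrm{dist}(\overline{u^\star},v^\star)>t\big)\le Ce^{-ct}\qquad\text{for all }t\ge0.$$

**Algorithm 1** Locating the source on the graphs of Theorem 3

> Input: $G$, a snapshot $G_n$ with $n\le N-1$, and a radius $t$.
> Step 1: If $n<N-1$, simulate the spreading until one vertex is left.
> Step 2: Take the mirror image $\bar u$ of the remaining vertex $u$.
> Output: The ball of radius $t$ around $\bar u$.

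The output has at most $3\cdot2^t$ vertices. Guessing uniformly within it gives the following.

**Corollary 1.** *On these graphs, $P_n(G)$ exceeds a positive absolute constant for all $n\le N-1$. Moreover, for $0<\varepsilon\le1/2$, a set of $\varepsilon^{-O(1)}$ vertices computed from $G_n$ contains the source with probability at least $1-\varepsilon$.*

### A. Construction

The graph has two mirror halves. The bottom of each half is indexed by words, and we want a rumor that starts at the word $x$ to reach $\bar x$ last. Two words differ exactly when they differ in some position, as in the nondeterministic protocol for inequality [12]. For each position $j$ we build a shortcut from $x$ to every $\bar y$ with $y_j\ne x_j$, so that only $\bar x$ has no shortcut. The noise along one long route would swamp these gains. Each route is therefore replaced by many parallel ones, indexed by addresses.

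Let $\eta=1/100$, let $\ell$ be a large even absolute constant, and let $J\ge6$ be arbitrary. Until Section V-C, the constants $C,c>0$ depend on neither $\ell$ nor $J$. Put

$$\ell_h=2^h\ell,\qquad H_h=\ell_1+\dots+\ell_h=2\ell_h-\ell_1,\qquad A_h=2^{h+1}-2.$$

Let $q_i=2^{8\cdot2^i}$ for $i<J$, and $q_J=q_{J-1}$. A *word* is a sequence $x_1\cdots x_J$ with $x_i\in\{1,\dots,q_i\}$. We first define a skeleton $K$ of nodes and links.

**Definition V.1.** A *node* of level $h\in\{0,\dots,J\}$ consists of a *pattern* and an *address* in $\{0,1\}^{A_h}$. The pattern is a word in which all, or all but one, of the first $h$ letters are replaced by $*$. In the first case the node is *blank*. In the second it *keeps* the position $j\le h$ of the surviving letter. The nodes of level 0 are the words.

A *link* of level $h$ joins a node of level $h-1$ to a node of level $h$ whose address extends its own. There is such a link in two cases:

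- An *erasing link*, of length $\ell_h$, if the upper pattern is the lower one with letter $h$ replaced by $*$.
- A *keeping link*, of length $\ell_h/4$, if the lower node is blank and the patterns are equal.

**Definition V.2.** Let $\bar K$ be a mirror copy of $K$. Nodes $a\in K$ and $\bar b\in\bar K$ of the same level are *matched* if they have the same address and keep the same position, with different letters there. Each matched pair of level $J$ is joined by a *bridge* of length $4\ell_J$.

We turn this into a cubic graph in three steps, treating both halves alike.

1) Replace each node by a *junction*. Its *center* is the root of a binary upper tree with one leaf for each upward link or bridge. The center is also adjacent to the root of a binary lower tree with one leaf for each downward link. The trees have minimum depth, and a tree with no leaves is omitted. At a non-blank node below level $J$, the upper tree is complete and branches on the new address bits in order.

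2) Replace each link or bridge by a path, its *wire*, between the two corresponding leaves. Choose the wire so that the resulting center-to-center path, its *track*, has the prescribed length. This gives a connected *core* of maximum degree three.

3) At each core vertex of degree $k<3$, attach $3-k$ *caps*. A cap is the complete graph on four vertices with one edge subdivided, attached by a single edge at the subdividing vertex.

The result is $G$, and $v\mapsto\bar v$ exchanges its halves. We identify nodes with their centers. A junction of level $h$ lies within distance $9\cdot2^h$ of its center. So for large $\ell$, each wire has at least $1-\eta$ times the length of its track.

A vertex is *$R$-low* if it lies on the track of a link of level at most $R$, or in a cap attached to such a track.

**Lemma 2.** *For $1\le R<J$, the fraction of vertices that are not $R$-low is at most $Ce^{-2^R}$.*

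### B. Spreading Times

Let $a,\bar b$ be matched nodes of level $h\ge1$. For each extension of their address to $A_J$ bits, ascend from both along erasing links and cross the bridge at the top. We call the resulting path an *arch* of level $h$. Let $X(a,\bar b)$ be the least delay of an arch from $a$ to $\bar b$.

This is the minimum of an inhomogeneous branching random walk, and we need its fluctuations to be bounded independently of $J$. Tightness is classical for homogeneous walks [13]; see [14] for other graphs. The next lemma gives the quantitative form we need. Its proof uses the single-crossing argument of Kolmogorov, Petrovskii and Piskunov, which Bachmann [15] applied to log-concave steps.

**Lemma 3.** *In a complete binary tree, let the edges at depth $s$ carry independent weights, each a sum of $n_s\ge1$ independent mean-one exponentials. Suppose that $n_1+\dots+n_s\le Ls$ for every $s$. If $X$ is the least weight of a root-to-leaf path and $m$ is its $1/4$-quantile, then $P(|X-m|>t)\le Ce^{-ct/\sqrt L}$ for all $t\ge0$.*

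Fix a word $x$. For $1\le r\le J$, let $K_r$ consist of the nodes of $K$ of level at most $r$ whose patterns agree with $x$ beyond position $r$, and the links between them. Let $V_r$ be the set of vertices on the tracks of these links and in their caps. Given a number $D$, let $\mathcal E_r$ be the event that the following hold.

(i) Every core path of length at most $12\ell_r$ that starts at a node of $K_r\cup\bar K_r$ has delay within $\eta\ell_r$ of its length.

(ii) $|X(a,\bar b)-(D-2H_r)|\le\eta\ell_r$ for all matched $a\in K_r$, $\bar b\in\bar K_r$ of level $r$.

(iii) Every cap vertex of $V_r\cup\bar V_r$ (of $G$, if $r=J$) is within delay $\eta\ell_r$ of the core vertex carrying its cap.

**Lemma 4.** *If $\ell$ is a large enough absolute constant, there is a number $D=D(J)$ with $|D-2H_J-4\ell_J|\le\eta\ell_J$ such that $P(\mathcal E_r)\ge1-e^{-2^{r+1}}$ for every word $x$ and $1\le r\le J$.*

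From now on, $\ell$ and $D$ are as in Lemma 4.

**Lemma 5.** *Let $1\le R\le J-5$. If $\mathcal E_R,\dots,\mathcal E_J$ all hold, then*

*(a) $T(x,\bar x)\ge D-\ell_R$;*

*(b) $T(x,w)\le D-8\ell_R$ for every vertex $w\notin\bar V_{R+4}$.*

### C. Location of the Last Vertex

*Proof of Theorem 3.* Let $1\le R\le J-5$, and let the source $v$ be $R$-low. By symmetry, assume that its link lies in $K$. Choose a word $x$ from which an ascent passes through that link, so that $v\in V_R$.

By Lemma 4, the events $\mathcal E_R,\dots,\mathcal E_J$ all hold with probability at least $1-e^{-2^R}$. Then $T(x,v)\le H_R+2\eta\ell_R\le3\ell_R$, and Lemma 5 gives

$$T(v,w)\le D-5\ell_R<D-4\ell_R\le T(v,\bar x)\qquad\text{for all }w\notin\bar V_{R+4}.$$

Hence $\overline{u^\star}\in V_{R+4}$.

Every vertex of $V_r$ is within $3H_r+3$ hops of $x$: ascend to a blank node of level $r$, descend to a suitable word, and ascend again. Thus $\mathrm{dist}(\overline{u^\star},v)\le200\ell_R$. With Lemma 2, a uniform source satisfies

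$$P\big(\mathrm{dist}(\overline{u^\star},v^\star)>200\ell\,2^R\big)\le Ce^{-2^R},\qquad 1\le R\le J-5.$$

Since $\ell$ is an absolute constant and $G$ has diameter $O(\ell2^J)$, the bound for all $t$ follows after adjusting the constants. □

The proof uses only that caps have bounded size and hang from a single vertex. Replacing them by end vertices gives the same conclusion for graphs with all degrees in $\{1,d\}$, for any $d\ge3$, with constants depending on $d$.

## VI. Conclusion

We asked what the last vertex to hear a rumor says about a uniformly random source. On trees it at most doubles the success probability of a blind guess, and on regular graphs of degree at least four and growing girth, detection fails. On suitable cubic graphs, however, it narrows the source down to a bounded number of suspects. Saturation alone therefore does not prevent detection before the final step.

We do not know whether Theorem 3 can hold for every source, for instance on vertex-transitive graphs. Cubic graphs of large girth also remain open. The proof of Theorem 2 needs $d\gamma_d<\log(d-1)$, with $\gamma_d$ defined in Appendix B. This narrowly fails for $d=3$, where the two sides are about $0.696$ and $0.693$.

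## Appendix

### A. Proof of Lemma 1

Root the tree at any vertex $o$, and let $\wedge$ denote the last common ancestor. Let $a\in M$ maximize $T(o,a)$, and put $\psi(y)=T(o,y)-2T(o,y\wedge a)$. Suppose that $T(v,a)\le t$, and let $y\in M$.

If $y$ lies outside the subtree rooted at $v\wedge a$, then $y\wedge v=y\wedge a$, so $T(v,y)=T(o,v)+\psi(y)$. If $y$ lies inside that subtree, then both $T(v,y)$ and $T(o,v)+\psi(y)$ are at most

$$T(o,v)+T(o,a)-2T(o,v\wedge a)=T(v,a)\le t.$$

In both cases, $T(v,y)\le t$ if and only if $\psi(y)\le t-T(o,v)$.

The sets containing $a$ are therefore nested, and at most one of them has size $n$. The remaining sets have the same form for $M\setminus\{a\}$. Induction on $|M|$, starting from $|M|=n$, completes the proof. □

### B. Proof of Theorem 2

The first inequality follows from (1).

Let $Z_r$ be the least delay from the root to depth $r$ in the $(d-1)$-ary tree. By [16], $Z_r/r\to\gamma_d$ almost surely, where $\gamma_d\in(0,1)$ solves $(d-1)\gamma e^{1-\gamma}=1$. Put $\gamma_0=\log(d-1)/d<1/e$. For $d\ge4$,

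$$(d-1)\gamma_0e^{1-\gamma_0}\ge\tfrac34(\log3)\,e^{1-1/e}>1.$$

As $\gamma e^{1-\gamma}$ increases on $(0,1)$, we have $\gamma_d<\gamma_0$. Fix $\gamma\in(\gamma_d,\gamma_0)$ and $\beta\in(e^{d\gamma},d-1)$.

The variables $Z_r/r$ are uniformly integrable, so $EZ_k<\gamma k$ for some $k$. Concatenating optimal $k$-step paths and applying Chernoff's bound gives $P(Z_r>\gamma r)\le Ce^{-cr}$, with constants depending on $d$.

Fix $u$ and $v$, and let $r=\lfloor g/2\rfloor-1$, which we may assume is large. The ball of radius $r$ around $u$ induces a tree. Its boundary sphere $S$ is an independent set of size at least $(d-1)^r$. Run the spreading from $v$ until exactly $m=\lceil\beta^r\rceil$ vertices of $S$ are uninfected. By memorylessness, we may continue from the infected set with fresh delays on all edges.

The vertex of $S$ with the least fresh delay along the tree to $u$ is uniform on $S$. It is therefore already infected with probability $1-m/|S|$. Hence, except with probability $m/|S|+Ce^{-cr}$, the vertex $u$ is infected within a further time $\gamma r$.

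On the other hand, each of the $m$ uninfected vertices of $S$ has all $d$ of its fresh delays above $\gamma r$ with probability $e^{-d\gamma r}$, independently. Any such vertex stays uninfected for longer than $\gamma r$. Therefore

$$P(u^\star=u\mid v^\star=v)\le\frac m{|S|}+Ce^{-cr}+\exp(-me^{-d\gamma r}).$$

Each term is exponentially small in $r$. □

### C. Proof of Lemma 2

Let $Q_h=q_1\cdots q_h$ and $Q=Q_J$. Then $Q_h=2^{8A_h}$ for $h<J$, and $Q=2^{12\cdot2^J-16}$. For $1\le h<J$, the number of patterns of level $h$ is

$$(1+q_1+\dots+q_h)\,Q/Q_h\le2Q/Q_{h-1}.$$

A link is determined by its type, its lower pattern and its upper address. So for $2\le h\le J$, the number of links of level $h$ in $K$ is at most

$$2\cdot2^{A_h}\cdot2Q/Q_{h-2}=2^{16}Q\,4^{-2^h}.$$

The number of bridges is at most $2^{A_J}\cdot3q_J^2\le2^{16}Q\,4^{-2^J}$.

A track of level $h$ has, with its caps, at most $C\ell2^h$ vertices. The same holds for a bridge with $h=J$. The wires of level 1 alone give $N\ge\ell Q$. The fraction in question is thus at most $C\sum_{h>R}2^h4^{-2^h}\le Ce^{-2^R}$. □

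### D. Proof of Lemma 3

*Step 1: a smoothed minimum.* Define $\theta>0$ by $e^{\theta^2L}=3/2$. Let $T_z$ be the weight of the path to the leaf $z$, and put

$$\Sigma=\sum_ze^{-\theta T_z},\qquad W=\Sigma/E\Sigma.$$

In the second moment of $W$, each exponential shared by two paths contributes a factor $(1+\theta)^2/(1+2\theta)\le e^{\theta^2}$. Two independent uniform leaves share at least $s$ edges with probability at most $2^{-s}$. Hence

$$EW^2\le\sum_{s\ge0}2^{-s-1}(3/2)^s=2.$$

Let $Y=\min_z(T_z+b+\theta^{-1}\log\xi_z)$, where $b$ is a constant and the $\xi_z$ are further independent mean-one exponentials. With $\zeta=e^{\theta(t-b)}E\Sigma$, its distribution function is $F_Y(t)=E(1-e^{-\zeta W})$, which lies between $\zeta-\zeta^2$ and $\zeta$. Taking $\zeta=1/8$ and $\zeta=1/2$ shows that the $1/8$- and $1/4$-quantiles of $Y$ differ by at most $\delta=\theta^{-1}\log4$.

*Step 2: single crossing.* Working from the leaves to the root, $X$ and $Y$ arise from $0$ and $b+\theta^{-1}\log\xi$ by the same sequence of two operations. One adds an independent exponential. The other takes the minimum of two independent copies.

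We claim that at every stage, $\Delta=F_Y-F_X$ is positive to the left of some $t_0\in(-\infty,\infty]$ and negative to its right. Initially this holds with $t_0=0$. A minimum applies the strictly increasing map $F\mapsto1-(1-F)^2$, which preserves the sign of $\Delta$. An addition replaces $\Delta(t)$ by $e^{-t}\int_{-\infty}^te^s\Delta(s)\,ds$. The integral rises strictly from zero until $t_0$ and then falls strictly, so the claim persists.

Choose $b$ so that $X$ and $Y$ have the same $1/8$-quantile $t_1$. Then $t_0=t_1$, and so $F_X(t_1+\delta)\ge F_Y(t_1+\delta)\ge1/4$. Thus $m-t_1\le\delta$.

*Step 3: tails.* Convolution preserves log-concavity, and a log-concave density $f$ has log-concave $F$ and $1-F$ [17]. The minimum of two copies has density $2f(1-F)$, which is again log-concave. The first operation is an addition, so $X$ has a log-concave density. Extrapolating $\log F_X$ and $\log(1-F_X)$ from the interval $[t_1,m]$ gives

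$$F_X(t_1-t)\le2^{-t/\delta},\qquad1-F_X(m+t)\le(6/7)^{t/\delta}\qquad(t\ge0).$$

Since $\delta=O(\sqrt L)$, the lemma follows. □

### E. Proof of Lemma 4

By Chernoff's bound, a sum $\Gamma$ of at most $12\ell_r$ independent mean-one exponentials satisfies

$$P(|\Gamma-E\Gamma|>\eta\ell_r/4)\le2e^{-c\ell_r}.\tag{3}$$

*Arches.* Take a matched pair of level $h<J$. Its arches are indexed by strings of $B=A_J-A_h\ge2^J$ bits. An erasing link of level $i$ reads $2^i$ bits and has length $\ell2^i$.

Two distinct arches whose strings have a longest common prefix of $s$ bits share an initial and a final segment, and are otherwise disjoint. The lengths of these segments depend only on $s$ and $h$, and are at most $\ell s$ each. An entire arch has length $2\ell B+4\ell_J\le6\ell B$.

So $X(a,\bar b)$ has a law $X_h$ that does not depend on the pair, and Lemma 3 applies with $L=6\ell$. Let $m_h$ be its $1/4$-quantile. For $h=J$ the only arch is the bridge, and we put $m_J=4\ell_J$ and use (3). In all cases,

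$$P(|X_h-m_h|>\eta\ell_h/4)\le Ce^{-c\sqrt\ell\,2^h}.\tag{4}$$

Set $D=m_1+2H_1$. Grouping arches by their address at level $h$ expresses $X_1$ as a minimum of at most $2^{A_h}$ terms. Each term is a copy of $X_h$ plus a sum of $2H_h-2H_1$ exponentials.

For large $\ell$, (3), (4) and a union bound place $X_1$ within $\eta\ell_h/2$ of $m_h+2H_h-2H_1$ with probability above $3/4$. The quantile $m_1$ then lies in the same interval, that is,

$$|m_h-(D-2H_h)|\le\eta\ell_h/2.\tag{5}$$

The case $h=J$ is the stated bound on $D$. Since $K_r$ has at most $e^{C2^r}$ nodes, (4) and (5) show that (ii) fails with probability at most $e^{C2^r-c\sqrt\ell\,2^r}$.

*Paths and caps.* A core path can branch only at junction vertices. Each visit to a junction of level $h$ uses at most $19\cdot2^h$ vertices. Each visit but the first is preceded by a whole wire of length at least $2^h\ell/5$. A path as in (i) therefore has at most $C2^r$ junction vertices, and there are at most $\ell e^{C2^r}$ such paths.

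There are also at most $\ell e^{C2^r}$ cap vertices in (iii), each within three hops of the core. By (3), for large $\ell$, (i) or (iii) fails with probability at most $\ell e^{C2^r-c\ell2^r}$.

For a large enough absolute constant $\ell$, the two failure probabilities sum to at most $e^{-2^{r+1}}$ for every $r\ge1$. □

### F. Proof of Lemma 5

Give a node of level $h$ the *height* $H_h$ if it is blank, and $H_h-\frac34\ell_j$ if it keeps position $j$. The length of each link is the difference between the heights of its ends.

*Part (a).* Let $\pi$ be a self-avoiding path from $x$ to $\bar x$. It lies in the core and crosses an odd number of bridges. If it crosses at least three, its length exceeds $11\ell_J$. By (i) for $r=J$, its delay then exceeds $10\ell_J>D$.

Suppose that it crosses exactly one bridge, whose ends keep position $j$. The other wires of $\pi$ define two skeleton walks, from $x$ and from $\bar x$, to the ends of this bridge. These ends have different letters in position $j$, so one of the letters is not $x_j$. A new letter can be written in position $j$ only by descending an erasing link of level $j$. One of the two walks therefore descends such a link.

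Let $r$ be the maximum of $R$ and the levels of all links descended by the two walks. Then $r\ge j$. Cut the walks at their last visits to level $r$, at nodes $a$ and $\bar b$. Before the cuts they stay in $K_r$ and $\bar K_r$, and after the cuts they only ascend. Hence $a$ and $\bar b$ keep position $j$ and are matched.

The path enters each of these two junctions from below and leaves it upward, as seen from $x$ and from $\bar x$ respectively. It thus passes through both centers, and its portion between them is an arch. By (ii), this portion has delay at least $D-2H_r-\eta\ell_r$.

The skeleton walks from $x$ to $a$ and from $\bar x$ to $\bar b$ have total length

$$\lambda=2\big(H_r-\tfrac34\ell_j\big)+2\cdot(\text{total length of descended links}).$$

The descended erasing link of level $j$ gives $\lambda\ge2H_r+\ell_j/2$. If $r>\max(R,j)$, a link of level $r$ is descended as well, and this adds at least $\ell_r/2$. Therefore $\lambda\ge2H_r+\sigma$, where $\sigma=\ell_r/2$ if $r>R$ and $\sigma=0$ if $r=R$.

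The two corresponding portions of $\pi$ contain all the wires of these walks. Their total length is thus at least $(1-\eta)(2H_r+\sigma)\ge2H_r+\sigma-5\eta\ell_r$. Apply (i) to both, truncated to $12\ell_r$ edges if necessary. Their total delay is at least $2H_r+\sigma-7\eta\ell_r$.

So $\pi$ has delay at least $D+\sigma-8\eta\ell_r\ge D-\ell_R$.

*Part (b).* Let $a\in K_r$ be a node of level $r$ that keeps position $j$. If its letter there is $x_j$, one ascent from $x$ reaches it, with length $H_r-\frac34\ell_j$. Whatever its letter, it can be reached by three monotone pieces of total length

$$H_r+\tfrac54\ell_j.\tag{6}$$

To do so, ascend by erasing links to level $j$, descend one erasing link to write the required letter, and ascend to $a$, using prefixes of the address of $a$ throughout.

Now let $w\in\bar V_r\setminus\bar V_{r-1}$ with $R+5\le r\le J$. Then $w$ lies on the track of a link $e$ that is in $\bar K_r$ but not in $\bar K_{r-1}$, or in a cap on that track. We give a route from $x$ through $e$ made of one fastest arch of level $r$ and at most four monotone pieces. Its *cost* is $D-2H_r$ plus the lengths of the monotone pieces.

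1) *The level of $e$ is below $r$.* Then $e$ lies on an ascent from a word $\bar y\in\bar K_r$ with $y_r\ne x_r$. Ascend from $x$ to a node of level $r$ keeping position $r$. Cross to the matched node above $\bar y$, descend to $\bar y$, and ascend through $e$. The cost is at most $D-\frac32\ell_r+H_{r-1}\le D-\frac12\ell_r$.

2) *The level of $e$ is $r$, and its upper end keeps position $j$.* Reach a matched node of $K_r$ as in (6), cross, and descend $e$. If $j=r$, then $e$ has length $\ell_r/4$. Otherwise $\ell_j\le\ell_r/2$ and $e$ has length $\ell_r$. Either way, the cost is at most $D-H_r+\frac{13}8\ell_r$.

3) *The level of $e$ is $r$, and its upper end is blank.* Ascend from $x$ to the node of level $r$ that keeps position $r$ and has the address of that end. Cross to a matched node of $\bar K_r$ and descend its keeping link. Then ascend an erasing link to the upper end of $e$, and descend $e$. The cost is $D-H_r+\frac32\ell_r$.

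As $r\ge6$, we have $H_r\ge(2-\frac1{32})\ell_r$, so every cost is at most $D-\frac{11}{32}\ell_r$. By (i)–(iii),

$$T(x,w)\le D-\tfrac{11}{32}\ell_r+6\eta\ell_r\le D-\tfrac14\ell_r\le D-8\ell_R.$$

Finally, let $w\notin\bar V_J$. Then $w$ lies on the track of a link of $K$ or of a bridge, or in a cap on one. A link of $K$ is traversed by three monotone pieces from $x$ of total length at most $3H_J$. By (6), a bridge is traversed by four pieces of total length $H_J+\frac54\ell_j+4\ell_J$, where $j$ is the position its ends keep. Both totals are at most $7.25\ell_J$.

By (i) and (iii) for $r=J$, we get $T(x,w)\le7.3\ell_J$. Since $D\ge7.9\ell_J$ and $J\ge R+5$, this is at most $D-\frac14\ell_J\le D-8\ell_R$. □
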